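\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\X{\mathcal{X}}
\def\eps{\varepsilon}

\title{A One-Lemma Analysis of Parallel $\X$-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed $\X$-armed bandit problem, $m$ players each make $n$ noisy
evaluations of a function in order to maximize it together. Chen, Liu, Zhang
and Li gave an algorithm for this problem and bounded its loss by
$O((\log(n/\delta)/(mn))^{1/(d+2)})$ through a chain of six lemmas. We prove
the bound for the same algorithm, under the same assumptions, from one lemma.
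The lemma is a one-sided comparison of each sampled cell with the cell that
contains the maximizer, and no confidence intervals are needed. We also account
for the rounding of sample sizes, which the original calculation omits. The
bound holds with a constant independent of $m$ and $\delta$ once $n$ passes an
explicit threshold, and two examples show that a threshold of this order is
necessary.
\end{abstract}

\section{Introduction}

An $\X$-armed bandit is an unknown function $f$ on a space $\X$ that can be
observed only through noise: evaluating a point $x$ returns a random reward
with mean $f(x)$. After a limited number of evaluations, the learner must name
a point at which $f$ is nearly maximal. In the distributed version, $m$ players
evaluate points simultaneously. One hopes that $n$ evaluations by each of them
are worth $mn$ evaluations by a single player, even if they rarely communicate.

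\citet{chen2015} proposed an anytime algorithm that descends a covering tree
one level at a time and communicates once per level. Their main result
\cite[Theorem~1]{chen2015} is that, with probability $1-\delta$, its loss
satisfies
\begin{equation}\label{eq:goal}
R_n=O\left(\left(\frac{\log(n/\delta)}{mn}\right)^{\frac1{d+2}}\right),
\end{equation}
where $d$ is the near-optimality dimension. Their proof puts a confidence
interval around every estimate. Three further lemmas deduce which nodes are
expanded, a fifth counts these nodes, and a sixth bounds the depth reached.

We give a shorter proof. The algorithm only ever compares estimates, so there
is no need to show that any single estimate is accurate. Its expansion test,
applied to the node $o$ that contains the maximizer, has the form
\[
0\le\hat\mu_o-\hat\mu_v+3\eps\qquad\text{for every competing node }v.
\]
One application of Hoeffding's inequality proves this with the gap
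$f^*-f(x_v)$ in place of $0$. The strengthened test says at once that $o$ is
expanded, that every expanded node is nearly optimal, and that the output is
nearly optimal. It thus replaces the first four lemmas of \cite{chen2015}.
The usual packing bound and one geometric sum then give \eqref{eq:goal}, with
the same leading constant as in \cite{chen2015}.

The meaning of \eqref{eq:goal} needs a comment. We prove it for every $m$, for
all $n$ beyond an explicit threshold, and with a constant that does not depend
on $m$, $n$ or $\delta$. No threshold appears in \cite{chen2015}, because the
proof of Lemma~6 there drops the ceiling in the sample size. The threshold
cannot be avoided: for fixed $n$ and $m\to\infty$, \eqref{eq:goal} is false.

Section~\ref{sec:related} discusses earlier proofs. Sections~\ref{sec:problem}
and~\ref{sec:algorithm} recall the model and the algorithm.
Section~\ref{sec:analysis} states the results, Section~\ref{sec:examples}
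gives the examples, and Section~\ref{sec:conclusion} concludes. The entire
proof of \eqref{eq:goal} is Appendix~\ref{app:loss}.

\section{Related Work}\label{sec:related}

For a single player, rates governed by the size of the near-optimal sets were
obtained by \citet{kleinberg2008} and \citet{bubeck2011}. The way we count
near-optimal cells and compare their total cost with the budget is standard;
see \cite{bubeck2011,munos2011,valko2013,chen2015}. Distributed elimination
among finitely many arms was studied by \citet{hillel2013}.

The closest work is \cite{chen2015}. Later analyses of level-by-level
elimination follow the same pattern. The most compact one that we know, by
\citet[Lemmas~1--3]{feng2022}, proves two-sided concentration, then survival of
the optimal cell, then near-optimality of the survivors, before counting.
These lemmas are adapted in \cite{feng2026}, and \citet{potfer2026} also start
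from the accuracy of all empirical means. \citet{feng2023} bound the loss of a
similar algorithm, with the accuracy of the estimates taken as an assumption.
For the cumulative regret of many players, \citet{li2022} obtain an additive
term that depends on the number of players and not on the horizon. They
attribute it to oversampling at shallow levels, and our threshold has the same
cause.

Applying Hoeffding's inequality directly to the difference between an arm and
the best arm is not our idea. It is familiar from finite best-arm
identification \cite{audibert2010,karnin2013} and from phased elimination
\cite{lattimore2020}. Our contribution is the observation that on a covering
tree, where the reference arm changes with the depth and is only nearly
optimal, one such inequality supplies everything the counting needs.

\section{Problem and Assumptions}\label{sec:problem}

We use the model of \cite{chen2015}. In each time step, each of $m$ players
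evaluates one point of $\X$. An evaluation at $x$ returns a fresh, independent
reward in $[0,1]$ with mean $f(x)$. Between steps the players may hold a
communication round, in which each of them broadcasts a message. The function
$f$ attains its maximum $f^*$ at a point $x^*$. If $x(n)$ is the point returned
after $n$ steps, the \emph{loss} is
\[
R_n=f^*-f(x(n)).
\]

\subsection{The Covering Tree}

The players share an infinite binary tree whose root has depth $0$. Each node
$v$ has a cell $\X_v\subseteq\X$ and a representative point $x_v\in\X_v$. The
cell of the root is $\X$, and each cell is partitioned by the cells of its two
children. We write $\Delta_v=f^*-f(x_v)\ge0$ for the gap of $v$, and $o_h$ for
the node of depth $h$ whose cell contains $x^*$. Thus $o_0$ is the root and
$o_{h+1}$ is a child of $o_h$.

\subsection{Assumptions}

Fix $\nu_1,\nu_2>0$ and $0<\rho<1$, and put $\eps_h=\nu_1\rho^h$. The four
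assumptions are those of \cite{chen2015}.

\begin{assumption}[Semi-metric]\label{as:1}
The function $\ell:\X\times\X\to[0,\infty)$ is symmetric and vanishes exactly
on the diagonal.
\end{assumption}
\begin{assumption}[Local smoothness]\label{as:2}
Every $x\in\X$ satisfies $f^*-f(x)\le\ell(x,x^*)$.
\end{assumption}
\begin{assumption}[Bounded diameters]\label{as:3}
If $v$ has depth $h$ and $x\in\X_v$, then $\ell(x_v,x)\le\eps_h$.
\end{assumption}
\begin{assumption}[Well-shaped cells]\label{as:4}
If $v$ has depth $h$, then the $\ell$-ball with center $x_v$ and radius
$\nu_2\rho^h$ lies in $\X_v$.
\end{assumption}

\section{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:1} is the algorithm of \cite{chen2015} in our
notation.\footnote{We use the formula for $T_h$ from the text of
\cite{chen2015} at every depth. The pseudocode there initializes $T_0$ without
the square and the ceiling. The rewards at the root affect no decision.}
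Level $h$ takes $|S_h|T_h$ time steps. A node with the largest estimate is
always expanded, so $S_h$ is never empty. The budget $n$ enters only through
the output, and we therefore regard the loop as running forever.

\begin{algorithm}[ht]
\caption{Level-order search with $m$ players \cite{chen2015}.}\label{alg:1}
\begin{algorithmic}
\STATE {\bfseries Input:} $m$, $\nu_1$, $\rho$ and $\delta\in(0,1)$.
\STATE $S_0\leftarrow\{\text{root}\}$
\FOR{$h=0,1,2,\dots$}
\STATE $T_h\leftarrow\left\lceil
 \dfrac{\log\big(\pi^2(h+1)^2|S_h|/(3\delta)\big)}{2m\eps_h^2}\right\rceil$
\STATE for each $v\in S_h$, every player makes $T_h$ evaluations at $x_v$
\STATE the players broadcast their averages
\STATE $\hat\mu_v\leftarrow$ the average of all $mT_h$ rewards of $v$, for
 each $v\in S_h$
\STATE expand each $u\in S_h$ with
 $\hat\mu_u\ge\max_{v\in S_h}\hat\mu_v-3\eps_h$
\STATE $S_{h+1}\leftarrow$ the children of the nodes just expanded
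\ENDFOR
\STATE {\bfseries Output after $n$ steps:} $x(n)=x_v$, where $v$ maximizes
 $\hat\mu_v$ on the last completed level ($v$ is the root if no level is
 complete).
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We treat the loss first and the communication second. The proofs are in the
appendix. The only outside result they use is Hoeffding's inequality
\cite{hoeffding1963}: if $Z$ is the average of $N$ independent random variables
with values in $[-1,1]$, then
\begin{equation}\label{eq:hoeffding}
\Pr(Z\le\mathbb{E}Z-t)\le e^{-Nt^2/2}\qquad\text{for all }t>0.
\end{equation}

\subsection{Upper Bound of the Loss}

Let $H_\eps=\{x\in\X:f(x)\ge f^*-\eps\}$ and $\eta=\nu_2/(6\nu_1)$.

\begin{definition}\label{def:dim}
The $\eta$-near-optimality dimension is the least $d\ge0$ for which some
constant $C$ has the following property: for $0<\eps\le6\nu_1$, every family of
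disjoint $\ell$-balls of radius $\eta\eps$ centered in $H_\eps$ has at most
$C\eps^{-d}$ members.
\end{definition}

In \cite{chen2015} the property is required for all $\eps>0$. We need it only
in the stated range, and our proof applies to any pair $(d,C)$ that has it.

The following lemma is the only probabilistic step.

\begin{lemma}\label{lem:compare}
With probability at least $1-\delta$, for every $h\ge0$ we have $o_h\in S_h$
and
\begin{equation}\label{eq:compare}
\Delta_v\le\hat\mu_{o_h}-\hat\mu_v+3\eps_h\qquad\text{for all }v\in S_h.
\end{equation}
\end{lemma}

The right side of \eqref{eq:compare} is at most $6\eps_h$ if $v$ is expanded,
and at most $3\eps_h$ if $v$ has the largest estimate. So the same inequality
controls both the cost of the search and the quality of its output. To state
the result, put
\[
L=\log\frac{27n^3}{\delta},\qquad K=2C6^{-d},\qquad
W=K\sum_{h\ge0:\ m\eps_h^2>L}\eps_h^{-d}.
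\]
The deterministic quantity $W$ pays for the shallow levels, where one
evaluation per player is already more than the algorithm needs.

\begin{theorem}\label{thm:loss}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, and let $m\ge1$ and
$\delta\in(0,1)$. With probability at least $1-\delta$, for all $n\ge1$ with
$n\ge2W$, the loss of Algorithm~\ref{alg:1} satisfies
\[
R_n\le\frac6\rho\left(\frac{C6^{-d}}{1-\rho^{d+2}}\cdot
\frac{L}{mn}\right)^{\frac1{d+2}}.
\]
\end{theorem}

Since $L\le8\log(n/\delta)$ for $n\ge2$, this is \eqref{eq:goal}. The factor
multiplying $(L/(mn))^{1/(d+2)}$ is the constant $6\nu_1c_1$ of
\cite{chen2015}. The sum defining $W$ is geometric, and
\begin{equation}\label{eq:W}
W\le\frac{K}{1-\rho^d}\Big(\frac mL\Big)^{d/2}\ \text{ if }d>0,
\qquad
W=O\Big(\log\Big(2+\frac mL\Big)\Big)\ \text{ if }d=0.
\end{equation}
As $L>1$, the theorem covers every $n$ beyond a threshold of order $m^{d/2}$,
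or $\log(2m)$ when $d=0$, whatever $\delta$ is. If $m\nu_1^2\le L$, then $W=0$
and there is no restriction.

\subsection{Upper Bound of the Communication Cost}

There is one communication round for each completed level. For completeness we
include the bound of \cite[Theorem~2]{chen2015} on their number, which holds on
every run. It is not used for Theorem~\ref{thm:loss}.

\begin{theorem}\label{thm:rounds}
If $q\ge1$ levels are completed in $n$ steps, then
\[
q\le1+\frac{\log(2\nu_1^2mn)}{2\log(1/\rho)}.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

All players evaluate the same points, so Algorithm~\ref{alg:1} visits at most
$n$ points however large $m$ is. Two noiseless test functions turn this
observation into lower bounds. Their only purpose is to show that the condition
$n\ge2W$ comes from the algorithm and not from our proof.

\begin{proposition}\label{prop:sharp}
For each $d\ge0$ there is an instance that satisfies
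Assumptions~\ref{as:1}--\ref{as:4}, has $\eta$-near-optimality dimension $d$,
and on which, for all $m$, $n$ and $\delta$,
\[
R_n\ge2^{-n}\ \text{ if }d=0,\qquad R_n\ge(n+1)^{-1/d}\ \text{ if }d>0.
\]
\end{proposition}

On these instances, a bound $R_n=O((L/(mn))^{1/(d+2)})$ forces $m/L=O(4^n)$ if
$d=0$, and $m/L=O(n^{2/d})$ if $d>0$. By \eqref{eq:W}, it forces $W=O(n)$ in
both cases. The condition in Theorem~\ref{thm:loss} is therefore necessary up
to a constant factor.

\section{Conclusion and Future Work}\label{sec:conclusion}

The loss bound of \cite{chen2015} follows from one comparison with the optimal
cell and one count of evaluations. Keeping the ceiling in that count also
shows how many players the algorithm can use at the full speed-up.

Beyond that number, the players duplicate one another's work on the shallow
levels. A natural next step is to assign different nodes to different players
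there. Lemma~\ref{lem:compare} would still apply, since its proof does not
depend on who collects the rewards.

\appendix

\section{Upper Bound of the Loss}\label{app:loss}

\subsection{Proof of Lemma~\ref{lem:compare}}

\begin{proof}
Condition on the rewards of the levels before $h$, which determine $S_h$ and
$T_h$, and suppose that $o_h\in S_h$. Inequality \eqref{eq:compare} is trivial
for $v=o_h$. For any other $v\in S_h$, pairing the rewards of $o_h$ with those
of $v$ writes $\hat\mu_{o_h}-\hat\mu_v$ as an average of $mT_h$ independent
variables in $[-1,1]$. Its mean is $\Delta_v-\Delta_{o_h}\ge\Delta_v-\eps_h$,
by Assumptions~\ref{as:2} and~\ref{as:3}. So, by \eqref{eq:hoeffding} with
$t=2\eps_h$, the node $v$ violates \eqref{eq:compare} with conditional
probability at most
\[
e^{-2mT_h\eps_h^2}\le\frac{3\delta}{\pi^2(h+1)^2|S_h|}.
\]
Sum over $v\in S_h$, take expectations, and sum over $h$. Outside an event of
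probability at most $\delta/2$, \eqref{eq:compare} holds at every depth $h$
with $o_h\in S_h$. Since $\Delta_v\ge0$, \eqref{eq:compare} implies that $o_h$
passes the expansion test, so that $o_{h+1}\in S_{h+1}$. As $o_0\in S_0$, the
lemma follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

\begin{proof}
Work on the event of Lemma~\ref{lem:compare}. By \eqref{eq:compare}, each node
$v$ expanded at depth $h$ has $x_v\in H_{6\eps_h}$. By Assumption~\ref{as:4},
the balls of radius $\nu_2\rho^h=\eta\cdot6\eps_h$ around these points are
disjoint, so there are at most $C(6\eps_h)^{-d}$ such nodes. The root is one of
them for $h=0$, and each of them has two children. Hence
\[
|S_h|\le K\eps_h^{-d}\qquad\text{for all }h\ge0.
\]

Let $q$ be the first level that is not complete after $n$ steps. Then
$R_n\le3\eps_q/\rho$. For $q\ge1$ this is \eqref{eq:compare} applied to the
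output node at depth $q-1$, and for $q=0$ we have $R_n=\Delta_{o_0}\le\eps_0$.

The completed levels contain at most $n$ nodes in total. So for $h\le q$, both
$h+1$ and $|S_h|$ are at most $2n$, and $8\pi^2/3<27$ gives
$T_h\le\lceil L/(2m\eps_h^2)\rceil$. This ceiling is $1$ if $m\eps_h^2>L$, and
is at most $L/(m\eps_h^2)$ otherwise. Therefore
\[
n<\sum_{h=0}^q|S_h|T_h
\le W+\frac{KL}{m}\sum_{h=0}^q\eps_h^{-(d+2)}
\le\frac n2+\frac{KL}{m}\cdot\frac{\eps_q^{-(d+2)}}{1-\rho^{d+2}}.
\]
Solving for $\eps_q$ yields
\[
R_n\le\frac{3\eps_q}{\rho}
\le\frac3\rho\left(\frac{4C6^{-d}}{1-\rho^{d+2}}\cdot
\frac{L}{mn}\right)^{\frac1{d+2}},
\]
and $4^{1/(d+2)}\le2$ completes the proof.
\end{proof}

\section{Upper Bound of the Communication Cost}

\subsection{Proof of Theorem~\ref{thm:rounds}}

\begin{proof}
Level $q-1$ is complete and $\pi^2/(3\delta)>e$, so
$n\ge T_{q-1}\ge1/(2m\nu_1^2\rho^{2(q-1)})$. Take logarithms.
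\end{proof}

\section{Examples}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $\X=[0,1)$. The cells are the half-open dyadic intervals, represented by
their midpoints. The representatives at depth $h$ are thus the odd multiples of
$2^{-h-1}$ in $\X$. For $\alpha>0$, take $\ell(x,y)=|x-y|^\alpha$ with open
balls, and $\nu_1=\nu_2=\rho=2^{-\alpha}$. Then Assumptions~\ref{as:1},
\ref{as:3} and~\ref{as:4} hold, with $\eps_h=2^{-\alpha(h+1)}$ and $\eta=1/6$.
The rewards are noiseless and $x^*=0$.

For $d=0$, take $\alpha=1$ and $f(x)=1-x$, so that Assumption~\ref{as:2} holds
with equality. Centers of disjoint balls of radius $\eps/6$ are at least
$\eps/6$ apart, so at most $7$ of them lie in $H_\eps\subseteq[0,\eps]$. The
dimension is therefore $0$. The output node has depth at most $n-1$, and hence
$R_n=x(n)\ge2^{-n}$.

For $d>0$, take $\alpha=1/d$. Put $f(x_v)=1-\eps_h$ for each node $v$ of depth
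$h$, and $f=1$ at all points that are not representatives.
Assumption~\ref{as:2} holds because $x_v\ge2^{-h-1}$. Each $H_\eps$ is dense in
$\X$, and an $\ell$-ball of radius $\eps/6$ is an ordinary ball of radius
$(\eps/6)^d$. The packing number is thus $\Theta(\eps^{-d})$, and the dimension
is $d$. All estimates on a level are equal, so every node is expanded and
$|S_h|=2^h$. If the output node has depth $h$, it follows that
$n\ge2^{h+1}-1$; for $h=0$ this is just $n\ge1$. Hence
$R_n=2^{-(h+1)/d}\ge(n+1)^{-1/d}$.
\end{proof}

\end{document}
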